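# Functional linear quantile regression on a domain with rough boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Kong, Jiang and Huang (2024) give $n^{-(r+s)/(r+s+1)}$ as the minimax prediction rate for functional linear quantile regression on a planar Lipschitz domain. This article determines how far the condition on the domain can be weakened. We take a slope function in the intrinsic Sobolev space of integer order $r\ge2$ and a Matérn-type covariance of order $s>1$, and we keep their conditions on the errors and on the fourth moments of the predictor. On a bounded domain with $\alpha$-Hölder boundary, the suitably tuned thin-plate estimator attains the rate $n^{-\gamma/(\gamma+1)}$, where
$$\gamma=\min\Big\{r+s,\ 1+(2r-1)\alpha+\frac{2s}{2-\alpha}\Big\}.$$
A boundary serrated at two scales shows that no estimator has a better exponent on all such domains. The Lipschitz rate therefore extends to all $\alpha$-Hölder domains exactly when $\alpha\ge\alpha^*$, where $\alpha^*<1/2$ solves an explicit quadratic equation. We also find the worst-case exponent for boundaries of given box dimension. In particular, the Lipschitz rate is attainable on all Jordan domains of finite boundary length if and only if $r\le s$.

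*Keywords:* Functional linear regression; Hölder domain; minimax lower bound; quantile regression; rate of convergence; thin-plate penalty

## 1. Introduction

Functional linear models describe a scalar response through the integral of a random function against an unknown slope function. When the slope lies in a reproducing kernel Hilbert space, the difficulty of prediction is governed by the eigenvalues of an operator that combines the reproducing and covariance kernels (Cai and Yuan, 2012, Yuan and Cai, 2010). For conditional quantiles, Kato (2012) analyzed a principal component estimator, and Li et al. (2021) obtained rates for a penalized estimator under an assumed decay of these eigenvalues.

For a predictor observed on a planar region, the eigenvalues may also depend on the shape of the region. A roughness penalty that is integrated over the region alone lets a function take different values on the two sides of a narrow gap. This is a main reason for using such penalties on complicated regions (Ramsay, 2002, Wood, Bravington and Hedley, 2008). Zhang et al. (2024) use a penalty of this kind, of order $r$, with a covariance of Sobolev order $s$. Assuming a Lipschitz boundary, they arrive at the rate $n^{-(r+s)/(r+s+1)}$.

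In this article, we ask how rough the boundary can be before this rate is lost, and what replaces it. Throughout, $r\ge2$ is an integer and $s>1$ is real. Put
$$\kappa(\alpha)=1+(2r-1)\alpha+\frac{2s}{2-\alpha},\qquad \gamma_\alpha=\min\{r+s,\kappa(\alpha)\}.\tag{1}$$
Under Assumptions 1–3 below, the rate $n^{-\gamma_\alpha/(\gamma_\alpha+1)}$ is attained on every $\alpha$-Hölder domain. We construct one such domain on which it cannot be improved by more than a logarithmic factor. For a generic Hölder graph, the lower bound holds without the logarithm along a subsequence of sample sizes.

The function $\kappa$ is increasing, and $\kappa(0)<r+s<\kappa(1/2)$. The Lipschitz rate thus survives exactly down to the number $\alpha^*\in(0,1/2)$ with $\kappa(\alpha^*)=r+s$. This is the smaller root of
$$(2r-1)\alpha^2-(5r+s-3)\alpha+2(r-1)=0.\tag{2}$$
For the usual thin-plate penalty and a Matérn field of smoothness one, $r=s=2$ and $\alpha^*=(9-\sqrt{57})/6\approx0.242$. If we know only that the boundary can be covered by $O(\delta^{-D})$ squares of side $\delta$, with $1\le D<2$, the worst-case exponent is $\min\{r+s,2s/D\}$ instead. In that setting we penalize the full Sobolev norm.

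The main contribution is the eigenvalue estimate behind (1). A Hölder boundary can carry about $1/w$ teeth of width $w$ and height $w^\alpha$, and the slope can vary independently from tooth to tooth. A smooth predictor hardly distinguishes neighboring teeth of equal height. It distinguishes them much better when they have flat tops at staggered heights, and the Hölder condition permits a stagger of $w^{1/(2-\alpha)}$. To show that no boundary does worse, we integrate by parts along vertical lines and approximate the vertical integrals of Sobolev functions on a sparse grid.

Earlier work on rough domains concerns embeddings of Sobolev spaces into Lebesgue spaces; see, for example, Besov (2013). The closest to ours is Netrusov and Safarov (2005), who showed that Weyl's law for the Neumann Laplacian holds on all planar $\alpha$-Hölder domains if and only if $\alpha>1/2$. Dietze (2023) treats Schrödinger operators in the same setting. We borrow thin rectangles and toothed boundaries from this literature, piecewise polynomial approximation from Birman and Solomyak (1967), and the classical rooms and passages (Fraenkel, 1979). Prediction error, however, is a Sobolev norm of negative order. Multiplying separate eigenvalue bounds for the penalty and the covariance cannot reach below $\alpha=1/2$, as we explain after Theorem 3.7. To our knowledge, the exponent $\kappa$ and the threshold $\alpha^*$ are new.

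We do not use the power space identification in Theorem 3.5 of Zhang et al. (2024). It fails on our serrated domains when $\alpha<1/2$. Even on regular domains, powers above one can involve boundary conditions (Karvonen, Santin and Wenzel, 2025).

Section 2 describes the model, the estimator and the domains. Section 3 proves the eigenvalue bounds and derives the rates from them. Section 4 lists the questions that remain.

## 2. Functional linear quantile regression on a general domain

A domain is a nonempty, bounded, connected open set $\mathcal T\subset\mathbb R^2$. Let $X$ be a centered, square integrable random field on $\mathcal T$, and fix $\tau\in(0,1)$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=\langle X,\beta_0\rangle+W,\qquad P(W\le0\mid X)=\tau,$$
and $\langle f,g\rangle=\int_{\mathcal T}fg$. As in the rate theorems of Zhang et al. (2024), there is no intercept. The slope belongs to the intrinsic Sobolev space $\mathcal H=\mathcal W_2^r(\mathcal T)$, with
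$$\|\beta\|_{\mathcal H}^2=\sum_{|m|\le r}\|\partial^m\beta\|_{\mathcal L_2(\mathcal T)}^2 .$$

### 2.1. Regularized estimation

With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, let $\hat\beta$ be any minimizer over $\mathcal H$ of
$$\frac1n\sum_{i=1}^n\rho_\tau(Y_i-\langle X_i,\beta\rangle)+\lambda J(\beta),\tag{3}$$
and set $\hat\beta=0$ if there is none. Unless stated otherwise, $J$ is the thin-plate penalty
$$J(\beta)=\sum_{|m|=r}\frac{r!}{m!}\|\partial^m\beta\|^2_{\mathcal L_2(\mathcal T)}.$$
The prediction error is $\|\hat\beta-\beta_0\|_C^2$, where $\|f\|_C^2=E\langle X,f\rangle^2$ for nonrandom $f$.

### 2.2. Classes of domains

For $0<\alpha\le1$, write $[\phi]_\alpha=\sup_{x\ne x'}|\phi(x)-\phi(x')|/|x-x'|^\alpha$. A domain is *$\alpha$-Hölder* if, near each boundary point and after a rigid motion, it coincides with $\{y<\phi(x)\}$ for a bounded function $\phi$ on $\mathbb R$ with $[\phi]_\alpha<\infty$.

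Our Hölder examples have the form
$$\mathcal T_\phi=\{(x,y):0<x<1,\ -1<y<\phi(x)\},\qquad\phi\in\mathcal F_\alpha .$$
Here $\mathcal F_\alpha$ consists of the functions $\phi\ge0$ that vanish outside $[1/4,3/4]$ and satisfy $[\phi]_\alpha\le20$. It is a complete metric space under the supremum distance.

For $1\le D\le2$, a domain is *of class $\mathcal B_D$* if its boundary can be covered by $O(\delta^{-D})$ squares of side $\delta$ as $\delta\to0$. Every domain is of class $\mathcal B_2$. A Jordan domain of finite boundary length is of class $\mathcal B_1$.

## 3. Theoretical properties

Subsections 3.1 and 3.2 contain the assumptions. Subsections 3.3–3.5 bound the eigenvalues, and Subsections 3.6 and 3.7 state and prove the rates. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n$, on an eigenvalue index or on a scale parameter. A *condition* on a function means the vanishing of one bounded linear functional.

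### 3.1. Covariance function

**Assumption 1.** The covariance function of $X$ is $C(t,t')=\Phi(t-t')$, where the Fourier transform of $\Phi$ satisfies $\hat\Phi(\omega)\asymp(1+\|\omega\|^2)^{-s}$ on $\mathbb R^2$.

This is Assumption 1′ of Zhang et al. (2024). It holds for the Matérn covariance of smoothness $s-1$. Let $H^s$ be the Sobolev space of order $s$ on the whole plane, with norm $\|\cdot\|_s$. Plancherel's identity, applied to the zero extension of $f\in\mathcal L_2(\mathcal T)$, gives
$$\|f\|_C\asymp\sup\{\langle f,g\rangle:\|g\|_s\le1\},\tag{4}$$
with constants independent of $\mathcal T$.

The form $\|\cdot\|_C^2$ is compact and positive definite on $\mathcal H$. Hence $\mathcal H$ has an orthonormal basis $\{e_k\}$ such that
$$\Big\|\sum_kf_ke_k\Big\|_C^2=\sum_k\nu_kf_k^2,\qquad\nu_1\ge\nu_2\ge\dots>0 .$$

**Lemma 3.1.** *Let Assumption 1 hold.*

*(i) Suppose that $|\langle\beta,g\rangle|\le\epsilon\|\beta\|_{\mathcal H}\|g\|_s$ whenever $\beta\in\mathcal H$ satisfies $N_1$ given conditions and $g\in H^s$ satisfies $N_2$ given conditions. Then $\nu_{N_1+N_2+1}\lesssim\epsilon^2$.*

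*(ii) Fix $g\in C_c^\infty(\mathbb R^2)$ and let $0<\ell\le1$. Let $g_1,\dots,g_N$ be translates of $g(\cdot/\ell)$ with disjoint supports. Let $\beta_1,\dots,\beta_N$ be orthogonal in $\mathcal H$, with norms at most $p$. If $\langle\beta_i,g_j\rangle=q\,I(i=j)$ with $q>0$, then $\nu_N\gtrsim\ell^{2s-2}q^2/p^2$, uniformly in $\mathcal T$.*

*(iii) On every domain, $\nu_k\gtrsim k^{-(r+s)}$.*

**Proof.** (i) Let $S\beta\in H^s$ be the Riesz representer of $g\mapsto\langle\beta,g\rangle$. Impose the first set of conditions on $\beta$ and the second on $S\beta$. Taking $g=S\beta$ gives $\|S\beta\|_s\le\epsilon\|\beta\|_{\mathcal H}$. Now apply (4) and the min-max principle.

(ii) Disjointness gives $\|\sum c_ig_i\|_m\lesssim\ell^{1-m}\|c\|$ for integers $m\ge0$, and interpolation gives the same bound for $m=s$. Testing $\beta=\sum c_i\beta_i$ against $\sum c_ig_i$ in (4) yields $\|\beta\|_C\gtrsim q\ell^{s-1}\|c\|$. Since $\|\beta\|_{\mathcal H}\le p\|c\|$, the max-min principle applies.

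(iii) Take $\beta_i=g_i$ to be $k$ disjoint bumps inside $\mathcal T$, with $\ell\asymp k^{-1/2}$. Then $p\asymp\ell^{1-r}$ and $q\asymp\ell^2$. □

We also need a standard approximation bound. Let $Q\subset\mathbb R^m$, $m\in\{1,2\}$, be a cube of side $\delta$. Call $f$ *balanced on $Q$* if it is orthogonal in $\mathcal L_2(Q)$ to all polynomials of degree less than $s$. For such $f$,
$$\|f\|_{\mathcal L_2(Q)}+\delta^{m/2}\sup_Q|f|\lesssim\delta^s|f|_{s,Q},\tag{5}$$
where $|f|_{s,Q}$ is the Sobolev–Slobodeckij seminorm of order $s$. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with the Sobolev embedding and scaling. For nonoverlapping cubes, $\sum_Q|f|_{s,Q}^2\lesssim\|f\|^2_{H^s(\mathbb R^m)}$.

### 3.2. The check loss function

**Assumption 2.** For some $C_1,C_2>0$, almost surely $|P(W\le v\mid X)-\tau|\ge C_1|v|$ for all $|v|\le C_2$.

**Assumption 3.** For some $C_3$, $E\langle X,f\rangle^4\le C_3\|f\|_C^4$ for all $f\in\mathcal L_2(\mathcal T)$.

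These are Assumptions 2 and 3 of Zhang et al. (2024), and the second holds for every Gaussian field. The next result is their Lemma 3.3. We recall the argument to show that the boundary plays no part in it.

**Lemma 3.2.** *Under Assumptions 2 and 3, if $\|f\|_C^2\le C_2^2/(16C_3)$, then*
$$R(f):=E\{\rho_\tau(W-\langle X,f\rangle)-\rho_\tau(W)\}\ge C_1\|f\|_C^2/4 .$$

**Proof.** With $\Delta=\langle X,f\rangle$,
$$R(f)=E\int_0^\Delta\{P(W\le v\mid X)-\tau\}\,dv\ge\tfrac12C_1E\{\Delta^2I(|\Delta|\le C_2)\}.$$
Moreover, $E\{\Delta^2I(|\Delta|>C_2)\}\le C_3C_2^{-2}\|f\|_C^4\le\|f\|_C^2/2$. □

### 3.3. Eigenvalues on a Hölder domain

**Theorem 3.3.** *Under Assumption 1, $\nu_k\lesssim k^{-\gamma_\alpha}$ on every $\alpha$-Hölder domain, for $0<\alpha\le1$.*

The proof uses two lemmas, one for each argument of $\langle\beta,g\rangle$. The first controls all vertical integrals over a tall column, with a bound that does not grow with the height.

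**Lemma 3.4.** *Let $I$ and $V$ be closed intervals of lengths $\ell$ and $M\ell$, with $M\ge1$. There are $O(M)$ conditions on $g\in H^s$ under which*
$$\Big|\int_{y_1}^{y_2}g(x,y)\,dy\Big|\lesssim\ell^s\|g\|_s\qquad\text{for all }x\in I,\ y_1,y_2\in V .$$
*The constants depend only on $s$.*

**Proof.** Enlarging $V$, assume that $M$ is a power of two. Require $g$ to be balanced on each of the $M$ squares that make up $I\times V$. By (5), $|g|\lesssim\ell^{s-1}\|g\|_s$ on $I\times V$.

For each dyadic subinterval $V'$ of $V$ of length $2^j\ell$, $j\ge0$, put $f_{V'}(x)=\int_{V'}g(x,y)\,dy$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\|f_{V'}\|_{H^s(\mathbb R)}\lesssim(2^j\ell)^{1/2}\|g\|_s .$$
Divide $I$ into $\lceil2^{j/s}\rceil$ equal intervals, and require $f_{V'}$ to be balanced on each. By (5),
$$\sup_I|f_{V'}|\lesssim(2^{-j/s}\ell)^{s-1/2}(2^j\ell)^{1/2}\|g\|_s=2^{-j(s-1)/(2s)}\ell^s\|g\|_s .$$
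Since $s>1$, the number of conditions is $O(\sum_jM2^{-j}2^{j/s})=O(M)$.

Any subinterval of $V$ is a nonoverlapping union of at most two intervals $V'$ of each length and at most two intervals shorter than $\ell$. Summing the corresponding bounds proves the claim. □

For the second lemma, let $[\phi]_\alpha\le1/8$ and $\Omega=\{0<x<1,\ y<\phi(x)\}$. The *depth* of a point of $\Omega$ is $d=\phi(x)-y$. Define the layers
$$L(a)=\{a/2<d<a\},\qquad L^*(a)=\{a/4<d<2a\}.$$

**Lemma 3.5.** *Let $0<b\le a\le1$. There are $O(a^{1-1/\alpha}b^{-1}+ab^{-2})$ conditions on $u\in\mathcal W_2^r(\Omega)$ under which*
$$\|\partial_y^iu\|_{\mathcal L_2(L(a))}\lesssim b^{r-i}|u|_{r,L^*(a)},\qquad0\le i\le r .$$

**Proof.** Divide $(0,1)$ into $O(a^{-1/\alpha}+b^{-1})$ intervals $I$ of length at most $\min\{a^{1/\alpha},b\}$, and pick $x_I\in I$. The oscillation of $\phi$ on $I$ is at most $a/8$. Hence the rectangle
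$$I\times\big(\phi(x_I)-9a/8,\ \phi(x_I)-3a/8\big)$$
lies in $L^*(a)$ and contains the part of $L(a)$ over $I$. Cut it into $\lceil a/b\rceil$ cells of equal height. On each cell, require all derivatives of $u$ of order less than $r$ to have mean zero.

The Poincaré constant of a rectangle is at most its longer side, which here is at most $b$. Apply the Poincaré inequality $r-i$ times on each cell and sum the squares. □

**Proof of Theorem 3.3.** Since $\gamma_\alpha=r+s$ for all $\alpha\ge1/2$, we may assume $\alpha\le1/2$.

*Step 1: localization.* A smooth partition of unity on $\overline{\mathcal T}$ splits $\beta$ into finitely many pieces $u$. Each depends linearly and boundedly on $\beta$, and extends by zero to a Sobolev function on a subgraph. For the interior piece, take $\phi$ constant. Shrinking the plane by a factor $\epsilon$ multiplies $[\phi]_\alpha$ by $\epsilon^{1-\alpha}$. After a fixed similarity, we may therefore assume that $u\in\mathcal W_2^r(\Omega)$, with $\Omega$ as above, and that $u=0$ where $d\ge1/2$.

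By Lemma 3.1(i), it suffices to find, for each integer $N\ge1$, $O(N)$ conditions on $u$ and on $g$ under which
$$\Big|\int_\Omega ug\Big|\lesssim N^{-(r+s)/2}+N^{-\kappa(\alpha)/2}\tag{6}$$
whenever $\|u\|_{\mathcal W_2^r(\Omega)}\le1$ and $\|g\|_s\le1$.

Put $\ell=N^{-1/(2-\alpha)}$, so that $\ell^{\alpha-1}=N\ell$ and
$$N^{-1}\le\ell\le N^{-1/2}\le\ell^\alpha .$$
Choose the integer $j_*\ge0$ for which $h=2^{-j_*}\ell^\alpha$ lies in $(N^{-\alpha}/2,N^{-\alpha}]$. Set $a_j=2^jh$, so that $a_{j_*}=\ell^\alpha$. Let $\chi$ be the continuous function that equals one on $[0,\ell^\alpha/2]$, equals zero on $[\ell^\alpha,\infty)$, and is affine in between. Put $v=\chi(d)u$.

*Step 2: the deep layers.* For each $j\ge j_*$ with $a_j\le1$, apply Lemma 3.5 with $a=a_j$ and $b=N^{-1/2}$. The number of conditions is of order
$$\sum_j\big(a_j^{1-1/\alpha}N^{1/2}+a_jN\big)\lesssim\ell^{\alpha-1}N^{1/2}+N\le2N .$$
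The sets $L^*(a_j)$ have bounded overlap, so $\|u-v\|_{\mathcal L_2(\Omega)}\lesssim N^{-r/2}$. Require $g$ to be balanced on $O(N)$ grid squares of side $N^{-1/2}$ that cover $\{0<d<1\}$. By (5),
$$\Big|\int_\Omega(u-v)g\Big|\lesssim N^{-(r+s)/2}.\tag{7}$$

*Step 3: the shallow layers.* For $0\le j\le j_*$, apply Lemma 3.5 with $a=a_j$ and $b=b_j=2^{-3j/4}h$. Because $\alpha\le1/2$,
$$a_j^{1-1/\alpha}b_j^{-1}=h^{-1/\alpha}2^{j(7/4-1/\alpha)}\lesssim N2^{-j/4}.$$
This also gives
$$b_j\gtrsim a_j^{1-1/\alpha}/N\ge\ell^{\alpha-1}/N=\ell\ge a_j^{1/\alpha},$$
and hence $a_jb_j^{-2}\lesssim a_j^{1-1/\alpha}b_j^{-1}$. The total number of conditions is thus $O(N)$. Since $|\chi'|\le2/a_{j_*}$ and $b_{j_*}\le a_{j_*}$, they imply
$$\|\partial_yv\|_{\mathcal L_2(L(a_j))}\lesssim b_j^{r-1},\qquad0\le j\le j_* .$$

For the top layer, use the elementary inequality
$$\|f\|_{\mathcal L_2(0,h)}\lesssim\|f\|_{\mathcal L_2(h/2,h)}+h\|f'\|_{\mathcal L_2(0,h)} .$$
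Apply it on almost every vertical line to $\partial_y^iu$, successively for $i=r-1,\dots,1$, together with the bounds of Lemma 3.5 on $L(a_0)$. This yields $\|\partial_yu\|_{\mathcal L_2(d<h)}\lesssim h^{r-1}$. Recall that $v=u$ where $d<h/2$.

Let $\varpi(d)=h^{-1}(1+d/h)^{-5/4}$. As $r\ge2$, the preceding estimates give
$$\int_\Omega\frac{|\partial_yv|^2}{\varpi(d)}\lesssim h^{2r-1}\sum_{j\ge0}2^{5j/4}\,2^{-3j(r-1)/2}\lesssim h^{2r-1}.\tag{8}$$

*Step 4: integration by parts.* On $U=\{0<d<\ell^\alpha\}$ define
$$Gg(x,y)=\int_y^{\phi(x)}g(x,y')\,dy',$$
and let $\mu$ be the measure on $U$ with density $\varpi(d)$. Its total mass is at most $4$. On each vertical segment of $U$, $Gg$ vanishes at the top and $v$ vanishes at the bottom. Therefore, by (8),
$$\Big|\int_\Omega vg\Big|=\Big|\int_U(\partial_yv)\,Gg\Big|\lesssim h^{r-1/2}\|Gg\|_{\mathcal L_2(\mu)}.\tag{9}$$

Cover $(0,1)$ by $\lceil1/\ell\rceil$ intervals of length $\ell$. The part of $U$ over each lies in a column of height $2\ell^\alpha$. Apply Lemma 3.4 to each column, with $M=2\ell^{\alpha-1}$. This takes $O(\ell^{\alpha-2})=O(N)$ conditions, which define a closed subspace $F\subset H^s$.

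For every $z\in U$, the functional $g\mapsto Gg(z)$ has norm $O(\ell^s)$ on $F$. For an orthonormal basis $\{g_i\}$ of $F$, it follows that
$$\sum_i\|Gg_i\|^2_{\mathcal L_2(\mu)}=\int\sum_i|Gg_i(z)|^2\,\mu(dz)\lesssim\ell^{2s}.$$
So $G:F\to\mathcal L_2(\mu)$ has Hilbert–Schmidt norm $O(\ell^s)$. Finally, require $g$ to be orthogonal to the first $N$ right singular vectors of this operator. Then $\|Gg\|_{\mathcal L_2(\mu)}\lesssim N^{-1/2}\ell^s$, and (9) is at most of order
$$N^{-1/2}h^{r-1/2}\ell^s\asymp N^{-\kappa(\alpha)/2}.$$
Together with (7), this proves (6). □

### 3.4. A serrated boundary

Fix $0<\alpha<1$. For an integer $M\ge2$, put
$$\ell=M^{-1/(1-\alpha)},\qquad w=\ell/M=\ell^{2-\alpha}.$$
Then $M\ell=\ell^\alpha$ and $\ell\le w^\alpha$. Let $h$ be the smallest element of $(\mathbb Z+\frac12)\ell$ that is at least $w^\alpha$, so that $w^\alpha\le h\le2w^\alpha$.

An *$M$-block* is a translate of the following continuous function $\sigma$ on $[0,3\ell]$, extended by zero:

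- $\sigma(mw)=m\ell$ for $m=0,\dots,M$.
- For $m=1,\dots,M$, $\sigma$ equals $m\ell+h$ on the middle third of $[(m-1)w,mw]$ and is affine on each of the other two thirds.
- $\sigma$ is affine on $[\ell,2\ell]$ and zero on $[2\ell,3\ell]$.

A block is thus a tent that carries $M$ flat-topped teeth on one side. The tent has values in $[0,\ell^\alpha]$ and Lipschitz constant $\ell^{\alpha-1}$. The difference between $\sigma$ and the tent has values in $[0,3w^\alpha]$ and Lipschitz constant at most $9w^{\alpha-1}$. Consequently, any sum of $M$-blocks on nonoverlapping intervals has $\alpha$-Hölder seminorm at most $10$.

**Lemma 3.6.** *Let Assumption 1 hold. Suppose that $\phi\in\mathcal F_\alpha$ equals a constant plus an $M$-block on each of $K$ nonoverlapping intervals of length $3\ell$ in $[0,1]$. Then $\nu_{KM}\ge c_0w^{\kappa(\alpha)}$ on $\mathcal T_\phi$, where $c_0>0$ does not depend on $\phi$, $K$ or $M$.*

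**Proof.** Consider one block, in coordinates in which $\phi=\sigma$. Its $m$th tooth is the trapezoid
$$\{(m-1)w<x<mw,\ m\ell<y<\sigma(x)\}.$$
Let $\beta_m=\{(y-m\ell)/h\}^r$ on this tooth and $\beta_m=0$ elsewhere. The tooth meets the rest of $\mathcal T_\phi$ only along its base $y=m\ell$. Hence $\beta_m\in\mathcal H$ and $\|\beta_m\|_{\mathcal H}^2\lesssim wh^{1-2r}$. Different teeth give orthogonal functions.

Fix $\psi\in C_c^\infty(-1,2)$ with $\psi=1$ on $[0,1]$. Fix an odd function $\zeta\in C_c^\infty(-1/4,1/4)$ such that
$$\int_0^\infty\zeta(z)\,dz=1,\qquad\int_0^\infty z^i\zeta(z)\,dz=0\quad(1\le i\le r+1).$$
On the whole line, $\zeta$ is then orthogonal to all polynomials of degree at most $r+1$. Put
$$g_m(x,y)=\psi(x/\ell)\,\zeta\{(m\ell+h-y)/\ell\}.$$
The $KM$ functions obtained in this way have disjoint supports, and those of one block vanish on the teeth of all other blocks.

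At distance $z$ below its top, a tooth has width $(w/3)\{1+z/h+z/(h+\ell)\}$. Within one block we therefore have
$$\langle\beta_m,g_{m'}\rangle=\int_0^hP(z)\,\zeta(z/\ell+m'-m)\,dz,$$
where
$$P(z)=\frac w3\Big(1-\frac zh\Big)^r\Big(1+\frac zh+\frac z{h+\ell}\Big).$$
The factor involving $\zeta$ is supported within distance $\ell/4$ of $(m-m')\ell$. If $m\ne m'$, this support lies either inside $(0,h)$ or outside it, because $h\in(\mathbb Z+\frac12)\ell$. The integral is zero in both cases, as $P$ has degree $r+1$. If $m=m'$, the integral equals $\ell P(0)=w\ell/3$.

Lemma 3.1(ii) now gives
$$\nu_{KM}\gtrsim\frac{\ell^{2s-2}(w\ell)^2}{wh^{1-2r}}=w\,h^{2r-1}\ell^{2s}\ge w^{\kappa(\alpha)} .\qquad\square$$

**Theorem 3.7.** *Let Assumption 1 hold and let $0<\alpha<1$.*

*(i) There is $\phi\in\mathcal F_\alpha$ such that $\nu_k\gtrsim(k\log^2k)^{-\kappa(\alpha)}$ on $\mathcal T_\phi$ for all $k\ge2$.*

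*(ii) For every $\phi$ in a dense $G_\delta$ subset of $\mathcal F_\alpha$, $\limsup_kk^{\kappa(\alpha)}\nu_k>0$ on $\mathcal T_\phi$.*

**Proof.** (i) Take consecutive intervals $I_j\subset[1/4,3/4]$ of lengths $1/(4j^2)$. Fill $I_j$ with as many $2^j$-blocks as fit, and let $\phi$ be the sum of all these blocks. It is a supremum of functions with seminorm at most $10$, so $\phi\in\mathcal F_\alpha$.

For large $j$, the interval $I_j$ carries $N_j\asymp j^{-2}w_j^{-1}$ teeth, where $w_j=2^{-j(2-\alpha)/(1-\alpha)}$. Since $j\asymp\log N_j$, Lemma 3.6 gives the claim for $k=N_j$. It follows for all $k$ because $N_{j+1}\asymp N_j$ and $\nu_k$ is positive and nonincreasing.

(ii) Let $\mathcal U_p$ be the set of $\phi\in\mathcal F_\alpha$ for which $\nu_k>\frac12c_0(24k)^{-\kappa(\alpha)}$ for some $k\ge p$. By Baire's theorem, it suffices to show that each $\mathcal U_p$ is open and dense.

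The domain $\mathcal T_\phi$ satisfies the segment condition, so restrictions of functions in $C_c^\infty(\mathbb R^2)$ are dense in $\mathcal H$ (Theorem 3.22, Adams and Fournier, 2003). In the max-min formula for $\nu_k$, we may thus take the supremum over spans of $k$ such functions. Their Gram matrices for $\|\cdot\|_C$ and $\|\cdot\|_{\mathcal H}$ depend continuously on $\phi$. Hence $\nu_k$ is lower semicontinuous in $\phi$, and $\mathcal U_p$ is open.

For density, approximate a given $\phi$ by a piecewise linear interpolant $\phi_1$ of $(1-\epsilon)\phi$, with $1/4$ and $3/4$ among the nodes. By the concavity of $t\mapsto t^\alpha$, interpolation does not increase the seminorm, so $[\phi_1]_\alpha<20$.

Next let $1/\delta$ be a large multiple of four. Let $\theta$ be the continuous function that fixes each point of $\delta\mathbb Z$, is constant on the first half of each grid cell, and is affine on the second half. Put $\phi_2=\phi_1\circ\theta$. As $\delta\to0$, the difference $\phi_2-\phi_1$ tends to zero uniformly and has bounded Lipschitz constant, so $[\phi_2-\phi_1]_\alpha\to0$. Fix a small $\delta$ with $[\phi_2]_\alpha<20$.

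The function $\phi_2$ is constant on each of finitely many subintervals of $[1/4,3/4]$, of total length $1/4$. Fill these with $M$-blocks, and let $\phi_3$ be $\phi_2$ plus the blocks. Then $\phi_3\to\phi_2$ uniformly as $M\to\infty$. Since $\phi_2$ is Lipschitz, its Hölder quotients are at most $10$ at distances below some $\delta_0>0$. At distances above $\delta_0$, the Hölder quotients of $\phi_3-\phi_2$ tend to zero uniformly. Hence $\phi_3\in\mathcal F_\alpha$ for large $M$.

For large $M$, the blocks also cover a length of at least $1/8$, and so they carry $k\ge1/(24w)\ge p$ teeth. Lemma 3.6 shows that $\phi_3\in\mathcal U_p$. □

The construction shows why the penalty and the covariance must be treated jointly. The tooth functions satisfy $\|\beta_m\|^2_{\mathcal L_2}\gtrsim h^{2r}\|\beta_m\|_{\mathcal H}^2$. On the domain in (i), the eigenvalues of the $\mathcal L_2$ form on $\mathcal H$ are therefore at least of order $(k\log^2k)^{-2r\alpha}$. The eigenvalues of $C$ remain of order $k^{-s}$, by (5) and the bump argument. A product of the two bounds cannot give an exponent above $s+2r\alpha$, which is less than $\gamma_\alpha$ when $\alpha<1/2$.

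For the same $\alpha$, the space $\mathcal H$ is not the $(r/s)$-power of the covariance space, since that would make the first eigenvalue sequence of order $k^{-r}$. Nevertheless, $\nu_k\asymp k^{-(r+s)}$ as long as $\alpha\ge\alpha^*$.

### 3.5. Boundaries of given dimension

**Theorem 3.8.** *Let Assumption 1 hold.*

*(i) On every domain of class $\mathcal B_D$, $1\le D\le2$, we have $\nu_k\lesssim k^{-\min\{r+s,\,2s/D\}}$.*

*(ii) For $1\le D<2$, there is a Jordan domain of class $\mathcal B_D$ on which $\nu_k\gtrsim(k\log^2k)^{-2s/D}$ for all $k\ge2$. For $D=1$, its boundary has finite length.*

**Proof.** (i) Choose dyadic numbers $\ell\le\delta$ with $\ell\asymp N^{-1/D}$ and $\delta\asymp N^{-1/2}$. Cover $\mathcal T$ by closed dyadic squares of side $\delta$. Repeatedly quarter every square that meets $\partial\mathcal T$, stopping at side $\ell$. This produces $O(\delta^{-2}+\ell^{-D})=O(N)$ squares. Each one that meets $\mathcal T$ either lies inside $\mathcal T$ or has side $\ell$.

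Require $g$ to be balanced on all these squares. On those inside $\mathcal T$, require the derivatives of $\beta$ of order less than $r$ to have mean zero. By (5) and the Poincaré and Cauchy–Schwarz inequalities,
$$|\langle\beta,g\rangle|\lesssim(\delta^{r+s}+\ell^s)\|\beta\|_{\mathcal H}\|g\|_s .$$
Now apply Lemma 3.1(i).

(ii) Start from the base $(0,1)\times(-1,0)$ and the intervals $I_j$ of the previous proof. For each large $j$, put $\ell=2^{-j}$ and erect $\lfloor|I_j|/(2\ell)\rfloor$ towers on $I_j$, centered in consecutive subintervals of length $2\ell$. A tower is a stack of $\lceil\ell^{1-D}\rceil$ square rooms of side $\ell$. Each room is joined to the one below, or to the base, by a vertical passage of length $\ell$ and width $\ell^{2r+1}$.

The towers have height at most $4\ell^{2-D}$, which tends to zero, so the boundary is a Jordan curve. Generation $j$ contributes length $O(j^{-2}\ell^{1-D})$, which is summable if $D=1$. At scale $\delta$, the base and the generations with $\ell\ge\delta$ are bounded by a curve of length $O(\delta^{1-D})$. All other generations lie in a strip of height $4\delta^{2-D}$. Both sets are covered by $O(\delta^{-D})$ squares of side $\delta$.

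For each room of generation $j$, let $\beta_i$ equal one on the room, decrease smoothly in $y$ to zero within the nearer half of each adjoining passage, and vanish elsewhere. Then
$$\|\beta_i\|_{\mathcal H}^2\lesssim\ell^2+\ell^{2r+2}\ell^{-2r}\asymp\ell^2 .$$
Let $g_i$ be a bump of scale $\ell$ inside the room. Lemma 3.1(ii), with $q\asymp\ell^2$, gives $\nu_{N_j}\gtrsim\ell^{2s}$, where $N_j\asymp j^{-2}\ell^{-D}$ is the number of rooms. We conclude as in Theorem 3.7(i). □

### 3.6. Rates of convergence

Fix $B>0$. The lower bounds have the form
$$\inf_{\tilde\beta}\ \sup_{\|\beta_0\|_{\mathcal H}\le B}P\big(\|\tilde\beta-\beta_0\|_C^2\ge c\,\epsilon_n\big)\ge\frac12,\tag{10}$$
where $c>0$ does not depend on $n$. The infimum is over all estimators, including those that know the domain and the law of $X$.

**Theorem 3.9.** *Let $X$ have any law satisfying Assumption 1. Let $W$ be independent of $X$ and normal, with variance one and $\tau$-quantile zero.*

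*(i) On every domain, (10) holds for all large $n$ with $\epsilon_n=n^{-(r+s)/(r+s+1)}$.*

*(ii) Let $0<\alpha<1$ and $\gamma=\gamma_\alpha$. On the $\alpha$-Hölder domain of Theorem 3.7(i), (10) holds for all large $n$ with $\epsilon_n=(n\log^2n)^{-\gamma/(\gamma+1)}$. On each domain of Theorem 3.7(ii), it holds for infinitely many $n$ with $\epsilon_n=n^{-\gamma/(\gamma+1)}$.*

*(iii) Let $1\le D<2$ and $\gamma=\min\{r+s,2s/D\}$. On the domain of Theorem 3.8(ii), (10) holds for all large $n$ with $\epsilon_n=(n\log^2n)^{-\gamma/(\gamma+1)}$.*

A Gaussian Matérn field with these errors satisfies Assumptions 1–3. The slower rates are thus caused by the domain alone.

**Theorem 3.10.** *Let Assumptions 1–3 hold, and consider either of the following cases.*

*(i) The domain is $\alpha$-Hölder, $\gamma=\gamma_\alpha$, and $J$ is the thin-plate penalty.*

*(ii) The domain is of class $\mathcal B_D$, $\gamma=\min\{r+s,2s/D\}$, and $J=\|\cdot\|_{\mathcal H}^2$.*

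*If $\lambda\asymp n^{-\gamma/(\gamma+1)}$, then*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup P\big(\|\hat\beta-\beta_0\|_C^2>An^{-\gamma/(\gamma+1)}\big)=0 .$$
*The supremum is over $\|\beta_0\|_{\mathcal H}\le B$ and over all laws that satisfy the assumptions with fixed constants.*

The exponents in the two theorems agree. The upper bound has no logarithmic factor, so the boundary cases in the following statement are also settled.

**Corollary 3.11.** *In the model given by Assumptions 1–3, with constants that admit the errors of Theorem 3.9, the minimax rate is $n^{-(r+s)/(r+s+1)}$*

*(i) on every $\alpha$-Hölder domain if and only if $\alpha\ge\alpha^*$, the smaller root of (2);*

*(ii) on every Jordan domain of finite boundary length if and only if $r\le s$.*

### 3.7. Proofs of results on rates of convergence

The passage from eigenvalues to rates follows familiar lines (Cai and Yuan, 2012, Li et al., 2021, Zhang et al., 2024). We give it in a form that is valid on the present domains.

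**Proof of Theorem 3.9.** Let $k\ge32$. The Varshamov–Gilbert bound (Lemma 2.9, Tsybakov, 2009) provides at least $2^{k/8}$ vectors $\theta\in\{0,1\}^k$ at mutual Hamming distance at least $k/8$. For a small constant $c_1>0$, put
$$\beta_\theta=a\sum_{j\le k}\theta_j\nu_j^{-1/2}e_j,\qquad a^2=c_1\min\{\nu_k/k,\ 1/n\}.$$
Then $\|\beta_\theta\|_{\mathcal H}^2\le c_1\le B^2$. For distinct vectors,
$$a^2k/8\le\|\beta_\theta-\beta_{\theta'}\|_C^2\le a^2k .$$
The Kullback–Leibler divergence between the corresponding laws of the sample is $n\|\beta_\theta-\beta_{\theta'}\|_C^2/2\le c_1k/2$. By Fano's inequality, every test among these hypotheses has maximal error probability at least
$$1-\frac{c_1k/2+\log2}{(k/8)\log2}\ge\frac12 .$$
Hence (10) holds with $\epsilon_n=\min\{\nu_k,k/n\}$ and $c=c_1/32$.

For (i), take $k\asymp n^{1/(r+s+1)}$ and use Lemma 3.1(iii). This also proves (ii) and (iii) when $\gamma=r+s$. When $\gamma<r+s$, the bounds with a logarithm follow from Theorems 3.7(i) and 3.8(ii), with
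$$k\asymp n^{1/(\gamma+1)}(\log n)^{-2\gamma/(\gamma+1)} .$$
For the remaining claim, take $n=\lceil k^{\gamma+1}\rceil$ along the subsequence given by Theorem 3.7(ii). □

**Proof of Theorem 3.10.** We first check that
$$J(f)+\|f\|_C^2\asymp\|f\|_{\mathcal H}^2 .\tag{11}$$
Only the lower bound in case (i) needs an argument. On a bounded domain whose boundary is locally a continuous graph, $\mathcal W_2^1$ embeds compactly in $\mathcal L_2$ (Theorem V.4.17, Edmunds and Evans, 1987). Hence $\mathcal H$ embeds compactly in $\mathcal W_2^{r-1}$. Suppose that $\|f_m\|_{\mathcal H}=1$ and $J(f_m)+\|f_m\|_C^2\to0$. A subsequence converges in $\mathcal W_2^{r-1}$, and therefore in $\mathcal H$. Its limit has $\|f\|_{\mathcal H}=1$ and $\|f\|_C=0$, which contradicts (4).

Put $\|f\|_\lambda^2=\|f\|_C^2+\lambda J(f)$. For $\lambda\le1$ and $f=\sum f_ke_k$, (11) gives $\|f\|_\lambda^2\gtrsim\sum_k(\nu_k+\lambda)f_k^2$. By Theorem 3.3 or 3.8(i), $\nu_k\lesssim k^{-\gamma}$, where $\gamma>1$. Thus
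$$\frac1n\sum_k\frac{\nu_k}{\nu_k+\lambda}\lesssim\frac{\lambda^{-1/\gamma}}n\asymp\lambda .$$

Let $R_n(f)$ be the empirical version of $R(f)$. For $A\ge1$, let $Z$ be the supremum of $|R_n(f)-R(f)|$ over the ball $\|f\|_\lambda\le A\sqrt\lambda$. The check loss is 1-Lipschitz. With independent Rademacher signs $\varepsilon_i$, symmetrization, contraction (Theorem 4.12, Ledoux and Talagrand, 1991) and the Cauchy–Schwarz inequality give
$$EZ\le4E\sup_{\|f\|_\lambda\le A\sqrt\lambda}\Big|\frac1n\sum_i\varepsilon_i\langle X_i,f\rangle\Big|\lesssim A\sqrt\lambda\,\Big(\frac1n\sum_k\frac{\nu_k}{\nu_k+\lambda}\Big)^{1/2}\lesssim A\lambda .$$

For fixed $A$ and large $n$, Lemma 3.2 applies throughout the ball. On its boundary, the value of (3) at $\beta_0+f$ minus the value at $\beta_0$ is at least
$$\frac{C_1}4\|f\|_C^2+\lambda J(f)-2\lambda\{J(f)J(\beta_0)\}^{1/2}-Z\ \ge\ (c'A^2-c''A)\lambda-Z,$$
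where $c',c''>0$ do not depend on $A$ or $n$. By Markov's inequality, the right side is positive with probability $1-O(1/A)$.

The objective is convex and continuous, so it attains its minimum on the ball, which is closed, convex and bounded in $\mathcal H$. On the event just described, convexity shows that this minimum is global and that every minimizer lies in the ball. Hence $\|\hat\beta-\beta_0\|_C^2\le A^2\lambda$ with probability $1-O(1/A)$, uniformly over the stated class. □

## 4. Discussion

In this article, we have found the worst-case exponent of the prediction rate for Hölder boundaries and for boundaries of given box dimension. The Lipschitz rate holds on every $1/2$-Hölder domain, for all $r$ and $s$ considered here. When $r>s$, it can nevertheless fail on a Jordan domain whose boundary has finite length.

The slower rates are the cost of letting the slope differ across narrow gaps. If the slope is required to extend to a Sobolev function on the plane, then (5) applies to both arguments of $\langle\beta,g\rangle$ on one grid, and the eigenvalue bound $k^{-(r+s)}$ holds on every domain.

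Several questions remain. Below the thresholds, our lower bounds that hold for all large $n$ on a fixed domain differ from the upper bounds by a logarithmic factor, and we do not know how much of it is needed. The penalty parameter in Theorem 3.10 depends on $\gamma$, and we have not analyzed data-driven choices. Finally, the count in Lemma 3.4 is specific to the plane, so the sharp exponent in three or more dimensions needs a separate argument.

## References

Adams, R.A. and Fournier, J.J.F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Besov, O.V. (2013). Kolmogorov widths of Sobolev classes on an irregular domain. *Proc. Steklov Inst. Math.* **280** 34–45.

Birman, M.Sh. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

Cai, T.T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107** 1201–1216.

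Dietze, C. (2023). Semiclassical estimates for Schrödinger operators with Neumann boundary conditions on Hölder domains. arXiv:2304.01587.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34** 441–463.

Edmunds, D.E. and Evans, W.D. (1987). *Spectral Theory and Differential Operators*. Oxford Univ. Press.

Fraenkel, L.E. (1979). On regularity of the boundary in the theory of Sobolev spaces. *Proc. London Math. Soc.* **39** 385–427.

Karvonen, T., Santin, G. and Wenzel, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.

Kato, K. (2012). Estimation in functional linear quantile regression. *Ann. Statist.* **40** 3108–3136.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, R., Lu, W., Zhu, Z. and Lian, H. (2021). Optimal prediction of quantile functional linear regression in reproducing kernel Hilbert spaces. *J. Statist. Plann. Inference* **211** 162–170.

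Netrusov, Yu. and Safarov, Yu. (2005). Weyl asymptotic formula for the Laplacian on domains with rough boundaries. *Comm. Math. Phys.* **253** 481–509.

Ramsay, T. (2002). Spline smoothing over difficult regions. *J. R. Stat. Soc. Ser. B* **64** 307–319.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wood, S.N., Bravington, M.V. and Hedley, S.L. (2008). Soap film smoothing. *J. R. Stat. Soc. Ser. B* **70** 931–955.

Yuan, M. and Cai, T.T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Ann. Statist.* **38** 3412–3444.

Zhang, N., Liu, P., Kong, L., Jiang, B. and Huang, J.Z. (2024). Functional linear quantile regression on a two-dimensional domain. *Bernoulli* **30** 1800–1824.
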